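# Exact Limits of the Learnability Conditions for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) objective $I(X;Z)-\beta I(Y;Z)$ prefers a non-trivial representation only when $\beta$ exceeds a threshold $\beta_0$. Wu, Fischer, Chuang and Tegmark (2019) bounded $\beta_0$ from above by a second-order variation, by the *conspicuous subset* of the data, and by an algorithm that searches for that subset. We determine how far these bounds can lie above $\beta_0$. With $C$ balanced classes, the second-order bound is at most $(C^{\beta_0}-1)/(C-1)$, and a two-point dataset attains this value. The same value is the exact worst case for the conspicuous subset and for the algorithm whenever $\beta_0\ge5$, and for every fixed $\beta_0>2$ once $C$ is large. The constant $2$ cannot be lowered. Below it we find the worst cases up to a logarithm, and show that the algorithm can report a value of order $\sqrt C$ when $\beta_0$ is arbitrarily close to $1$. Our results also give the exact maximum of the KL contraction coefficient for a given maximum correlation and a given input or label distribution.

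## 1 INTRODUCTION

In the Information Bottleneck of Tishby et al. (2000), a representation $Z$ of an input $X$ with label $Y$ is chosen to minimize
$$\mathrm{IB}_\beta(X,Y;Z)=I(X;Z)-\beta I(Y;Z).\tag{1}$$
A representation that ignores $X$ has value zero. Wu et al. (2019) call a dataset *$\mathrm{IB}_\beta$-learnable* if some representation does better, which happens exactly when $\beta$ is above a threshold $\beta_0$.

Wu et al. give a sequence of increasingly practical sufficient conditions for learnability, each an upper bound on $\beta_0$. These bounds matched their experiments well, but they are not always exact (Anantharam et al., 2013; Ngampruetikorn and Schwab, 2021). The only necessary condition that accompanies them is $\beta>1$. If the conditions recommend $\beta>500$, how much earlier could learning have started?

We answer this question with necessary conditions in the same quantities, together with datasets that attain them:

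- We prove the optimal lower bound on $\beta_0$ in terms of the second-order bound and the label distribution, and characterize the case of equality (Section 4).
- We show that the same lower bound holds for the conspicuous subset and for the estimation algorithm when $\beta$ is large enough, and that it fails for $\beta\le2$ (Section 4).
- We deduce the exact relation between the hypercontractivity coefficient and the maximum correlation for a fixed input distribution (Section 5).
- For $\beta\le2$ we find both remaining worst cases up to a logarithm. The algorithm separates from the subset criterion at $\beta=3/2$ (Section 6).

The table gives the supremum of each estimate over $\mathrm{IB}_\beta$-learnable datasets with $C$ balanced classes.

| Estimate | $1<\beta\le2$ | $\beta\ge5$, or $\beta>2$ and $C$ large |
|---|---|---|
| Second-order bound | $\frac{C^\beta-1}{C-1}$ | $\frac{C^\beta-1}{C-1}$ |
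| Conspicuous subset | $C^{\beta-1+o(1)}$ | $\frac{C^\beta-1}{C-1}$ |
| Estimation algorithm | $C^{\max\{1/2,\,\beta-1\}+o(1)}$ | $\frac{C^\beta-1}{C-1}$ |

The lower bound of order $C^{1/2}$ is proved for infinitely many $C$.

### 1.1 A Motivating Example

Take ten balanced classes. One example in ten thousand certainly belongs to class 1. All other examples share a single, almost uniform, label distribution.

All three estimates equal $1111$ on this dataset. However, singling out the rare examples costs $\log10^4$ nats of information about $X$ and gains $\log10$ nats about $Y$. Learning therefore starts at $\beta_0=4$.

Our theorems show that this example is extremal. No dataset with ten balanced classes and $\beta_0=4$ makes any of the three estimates exceed $1111$.

## 2 RELATED WORK

Wu et al. (2019) identify $1/\beta_0$ with the KL contraction coefficient $\eta_{\rm KL}$, also called the hypercontractivity coefficient. They identify their second-order bound with $1/\rho^2$, where $\rho$ is the maximum correlation. Wu and Fischer (2020) extend the second-order analysis to later transitions. Ngampruetikorn and Schwab (2021) derive a self-consistent equation for the true onset and show numerically that the second-order prediction can miss it. They do not determine the largest possible error.

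The inequality $\rho^2\le\eta_{\rm KL}$ goes back to Ahlswede and Gács (1976), and Anantharam et al. (2013) give a simple example where it is strict. Kim et al. (2017) observe that a rare informative subpopulation can keep $\eta_{\rm KL}$ large while $\rho$ is small. The example of Section 1.1 uses their mechanism. Our contribution is the proof that no dataset is worse.

Reverse inequalities are known in terms of the smallest input probability $q$. Makur and Zheng (2015) prove $\eta_{\rm KL}\le\rho^2/q$, with a distribution-dependent refinement. Results of Miclo (1997) and Diaconis and Saloff-Coste (1996) combine to give
$$1-\eta_{\rm KL}\ge(1-\rho^2)\frac{1-2q}{\log(1/q-1)};$$
see Caputo et al. (2024). Corollary 1.2 replaces these with a bound that is attained for every $q$ and $\rho$. Our main bound does not involve $q$, so it also applies to continuous inputs. Entropy contraction for quantum channels is studied by Gao et al. (2022) and Gao and Guo (2026). We treat only the classical case, where to our knowledge the exact bounds below are new.

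Comparisons between correlations of sets and correlations of functions, with a logarithmic loss, are due to Bradley and Bryc (1985) and Bilu and Linial (2006). We use a level-set estimate of this kind in Theorem 5. Theorem 3 has no such loss.

Our starting point is the standard duality between entropy inequalities and Brascamp–Lieb type inequalities (Carlen and Cordero-Erausquin, 2009). The additional step is to compare the dual optimizer with its own square.

## 3 IB-LEARNABILITY AND ITS ESTIMATES

The input $X$ takes values in a standard Borel space, and $Y$ takes finitely many values, each with positive probability. We assume that $X$ and $Y$ are dependent. Logarithms are natural. We write
$$p_*=\min_yp(y),\qquad\kappa_*=1/p_*-1\ge1 .$$

**The threshold.** For a distribution $Q_X$ of inputs, let $Q_Y$ be its image under $p(y|x)$. We use the known identity
$$\beta_0=\inf_{Q_X}\frac{D(Q_X\|P_X)}{D(Q_Y\|P_Y)},\tag{2}$$
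where the infimum is over $0<D(Q_X\|P_X)<\infty$ (Anantharam et al., 2013; Polyanskiy and Wu, 2017; Wu et al., 2019). The dataset is $\mathrm{IB}_\beta$-learnable if and only if $\beta>\beta_0$.

**The second-order bound.** Theorem 4 of Wu et al. bounds $\beta_0$ by
$$\beta_2=\inf_h\frac{\operatorname{Var}h(X)}{\operatorname{Var}\mathbb E[h(X)|Y]}=\frac1{\rho^2}.$$

**The conspicuous subset.** Let $\chi^2(Q\|P)=\sum_yQ(y)^2/P(y)-1$. For a set $\Omega$ of inputs with $0<p(\Omega)<1$, put
$$\beta(\Omega)=\frac{1/p(\Omega)-1}{\chi^2(P_{Y|\Omega}\|P_Y)} .$$
Their Theorem 5 bounds $\beta_0$ by $\beta_{\rm set}=\inf_\Omega\beta(\Omega)$.

**The estimation algorithm.** Their Algorithm 1 sorts the examples by the probability of one pivot class at a time and searches over intervals in that order.

**Definition 1.** A *pivot set* is a set $\{x:p(j|x)\in J\}$, where $j$ is a class and $J$ is an interval. The infimum of $\beta(\Omega)$ over pivot sets is $\beta_{\rm piv}$.

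We grant the algorithm the exact $p(y|x)$ and an exhaustive search over intervals. Its output then lies between $\beta_{\rm set}$ and $\beta_{\rm piv}$, and equals $\beta_{\rm piv}$ when the sorted lists have no ties. Altogether,
$$1\le\beta_0\le\beta_2\le\beta_{\rm set}\le\beta_{\rm piv}.\tag{3}$$

## 4 NECESSARY CONDITIONS FOR IB-LEARNABILITY

Can the inequalities in (3) be reversed? We go through them in order. For $\kappa>0$, define the mutually inverse increasing functions
$$W_\kappa(\beta)=\frac{(1+\kappa)^\beta-1}{\kappa},\qquad\Lambda_\kappa(B)=\frac{\log(1+\kappa B)}{\log(1+\kappa)} .$$

All of our necessary conditions rest on one lemma, proved in Appendix B. It produces a soft cluster $f$ of examples whose size is controlled by its label profile $g$.

**Lemma 1.** *If $(X,Y)$ is $\mathrm{IB}_\beta$-learnable, there are a number $M>1$ and nonnegative functions $f(x)$, $g(y)$ of mean one, with $g$ not constant, such that*
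$$f(x)=\frac1M\prod_yg(y)^{\beta p(y|x)},\qquad g(Y)=\mathbb E[f(X)|Y],\qquad\mathbb Ef^2\le\frac{(\mathbb Eg^2)^\beta}{M}.\tag{4}$$

The first two relations are the self-consistent IB equations for a cluster of vanishing weight. The third holds because we choose a globally optimal solution. It involves only second moments, so it can be compared directly with $\beta_2$.

**Theorem 1 (Nec. Cond. 1).** *Suppose that $\chi^2(P_{Y|x}\|P_Y)\le\kappa$ for almost every $x$. If $(X,Y)$ is $\mathrm{IB}_\beta$-learnable, then $\beta_2<W_\kappa(\beta)$. Consequently*
$$\beta_0\ge\frac{\log(1+\kappa\beta_2)}{\log(1+\kappa)} .\tag{5}$$

The proof is in Appendix B. Since $\sum_yp(y|x)^2/p(y)\le1/p_*$, the choice $\kappa=\kappa_*$ is always allowed.

**Corollary 1.1.** *Every dataset satisfies*
$$\beta_0\ \ge\ \Lambda_{\kappa_*}(\beta_2)=1+\frac{\log\big(p_*+(1-p_*)\beta_2\big)}{\log(1/p_*)} .\tag{6}$$

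This bound cannot be improved for any label distribution, and there is only one way to attain it.

**Theorem 2 (Tightness).**

*(a) For every label distribution and every $B\ge1$, there is a dataset with $\beta_2=\beta_{\rm set}=\beta_{\rm piv}=B$ and $\beta_0=\Lambda_{\kappa_*}(B)$.*

*(b) If $\beta_2>1$, equality holds in (6) if and only if some class $j$ with $p(j)=p_*$ satisfies*
$$\Pr\big[p(j|X)=1\big]\ge\frac1{1+\kappa_*\beta_2}.$$

The proof is in Appendix C.

The conspicuous subset uses only indicator functions, and the algorithm uses only a few of those. One would therefore expect their worst cases to be larger. For large enough $\beta$ they are exactly the same.

**Theorem 3 (Conspicuous Subset Nec. Cond.).** *Suppose that $\beta\ge5$ or that $\kappa_*^{\beta-2}\ge\beta2^\beta$. If $(X,Y)$ is $\mathrm{IB}_\beta$-learnable, then*
$$\beta_{\rm set}\le\beta_{\rm piv}<W_{\kappa_*}(\beta).\tag{7}$$

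The proof is in Appendix D, and Theorem 2(a) shows that (7) is sharp. For each fixed $\beta>2$, the second hypothesis holds once $p_*$ is small enough. This range cannot be extended to $\beta=2$.

**Theorem 4.** *Fix any label distribution, and let $1<\beta<2(1-p_*^\beta)/(1-p_*)$. There is an $\mathrm{IB}_\beta$-learnable dataset with three input values and $\beta_{\rm set}=W_{\kappa_*}(\beta)$. In particular, (7) fails for every $1<\beta\le2$.*

The construction, in Appendix E, adds a few moderately confident examples to the extremal dataset. They are not confident enough to join the conspicuous subset, but a soft cluster still gains by giving them a small weight.

## 5 DISCUSSION

**When the second-order bound is accurate.** Since $\log(1+\kappa)\le\kappa$, Theorem 1 gives
$$1\le\frac{\beta_2}{\beta_0}\le\frac{\kappa\beta_2}{\log(1+\kappa\beta_2)} .\tag{8}$$
The number $\kappa\beta_2=\kappa/\rho^2$ compares the most informative single example with the strongest correlation in the dataset. It can be computed from the matrix $p(y|x)$ that the algorithm already uses. When it is moderate, (8) certifies $\beta_2$ up to a constant factor.

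**Confidence, imbalance and typicality.** Wu et al. associate early learning with a subset that is confident, imbalanced and typical. By Theorem 2(b), the worst case for their bound contains a perfectly confident subset of a rarest class. The error comes from the weight given to typicality. Their criterion charges $1/p(\Omega)-1$ for a rare subset, whereas IB charges only $\log(1/p(\Omega))$.

**Hypercontractivity and maximum correlation.** Corollary 1.1 and Theorem 2 give the largest $\eta_{\rm KL}$ for a given $\rho$ and $P_Y$. Theorem 1 also solves the problem with $P_X$ fixed.

**Corollary 1.2.** *Let $X$ be finite, with smallest probability $q>0$. Then*
$$\eta_{\rm KL}\le\frac{\log\big(1+(1/q-1)\rho^2\big)}{\log(1/q)} .\tag{9}$$
*For every such $P_X$ and every $\rho\in(0,1]$, some channel with two outputs attains equality.*

The proof is in Appendix H. The right side of (9) is concave in $\rho^2$, and its tangents at the two endpoints give
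$$\eta_{\rm KL}\le\frac{1/q-1}{\log(1/q)}\,\rho^2,\qquad1-\eta_{\rm KL}\ge\frac{1-q}{\log(1/q)}\,(1-\rho^2).$$
These are the optimal constants in the two reverse inequalities of Section 2.

**Continuous labels.** Inequality (5) extends to arbitrary $Y$. Indeed, $I(Y;Z)$ is a supremum over finite quantizations of $Y$, and quantizing can only increase $\beta_2$ and decrease each $\chi^2(P_{Y|x}\|P_Y)$.

## 6 LIMITS OF ESTIMATING THE IB-LEARNABILITY CONDITION

### 6.1 The Estimation Algorithm at Low Noise

Theorem 4 rules out the exact formula for $\beta\le2$. The order of growth can still be determined.

**Theorem 5.** *If $1<\beta\le2$ and $(X,Y)$ is $\mathrm{IB}_\beta$-learnable, then*
$$\beta_{\rm set}\le32\,p_*^{1-\beta}\log\frac1{p_*},\qquad\beta_{\rm piv}\le128\max\big\{p_*^{-1/2},\,p_*^{1-\beta}\big\}\log\frac1{p_*}.$$

The proof is in Appendix F. The term $p_*^{1-\beta}$ is necessary by Theorem 2(a). The term $p_*^{-1/2}$, which dominates for $\beta<3/2$, is necessary as well.

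**Theorem 6.** *For infinitely many $C$ and every $\gamma>0$, there is a dataset with $C$ equally likely examples, $C$ balanced classes and no ties, such that*
$$\beta_0\le\beta_{\rm set}\le1+\gamma,\qquad\beta_{\rm piv}\ge\sqrt C/6 .$$

The construction, in Appendix G, uses two projective planes. The classes form two groups, and each example identifies its group almost perfectly. Sorting by any single class interleaves the two groups, so the algorithm never examines the set that separates them.

### 6.2 Class-Conditional Label Noise

Suppose that there are $C$ equally likely true classes $y^*$ with disjoint supports, and that the observed label depends only on $y^*$. Corollary 5.1 of Wu et al. gives the bound
$$\beta_0\le\beta_{\rm cc}=\frac{C-1}{\max_{y^*}\chi^2(P_{Y|y^*}\|P_Y)} .$$

**Corollary 1.3.** *In this setting,*
$$\beta_0\ge\frac{\log2}{\log\big(1+(C-1)/\beta_{\rm cc}\big)} .$$
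*Equality is attained for every even $C$ and every value $\beta_{\rm cc}\ge C-1$. For even $C$, the supremum of $\beta_{\rm cc}/\beta_0$ is therefore $(C-1)/\log2$.*

The proof is in Appendix H.

## 7 NUMERICAL EXAMPLES

The numbers in this section are evaluations of our formulas. No models were trained.

**Using only the number of classes.** The table gives the smallest $\beta_0$ compatible with a given second-order bound. Every entry is attained.

| $\beta_2$ | 2 | 10 | 100 | 500 |
|---|---|---|---|---|
| 2 balanced classes | 1.58 | 3.46 | 6.66 | 8.97 |
| 10 balanced classes | 1.28 | 1.96 | 2.95 | 3.65 |

**Using the confidence of the examples.** Consider two balanced, separated classes whose labels are flipped with probability $e$, as in the synthetic experiments of Wu et al. Here $\kappa=\rho^2=(1-2e)^2$. Theorem 1 places $\beta_0$ in $[2.25,2.78]$ for $e=0.2$, and in $[433,625]$ for $e=0.48$. In such data all examples are equally confident, which is the most favorable case of (8).

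## 8 CONCLUSION

We have given converses to the known sufficient conditions for IB-learnability. For the second-order bound the worst case is determined exactly, for all parameters. For the conspicuous subset and the estimation algorithm it is determined exactly in the range of Theorem 3, and up to a logarithmic factor for $\beta\le2$. We have not found the exact values for $\beta\le2$. For a fixed number of classes, we have also not located the point between $2$ and $5$ from which (7) holds.

# Appendix

Appendix A collects three elementary facts. Appendix B proves Lemma 1 and Theorem 1. Appendices C to G prove Theorems 2 to 6 in order, and Appendix H proves the remaining corollaries.

## A Preliminaries

Norms and inner products are taken in $L^2(P_X)$ and $L^2(P_Y)$. Define the adjoint operators
$$Th=\mathbb E[h(X)|Y]-\mathbb Eh,\qquad T^*u=\mathbb E[u(Y)|X]-\mathbb Eu .$$
Then $\|T\|^2=1/\beta_2$.

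First, Bayes' rule gives $T1_\Omega(y)=p(\Omega)\big(p(y|\Omega)/p(y)-1\big)$. Hence
$$\|T1_\Omega\|^2=\frac{p(\Omega)(1-p(\Omega))}{\beta(\Omega)} .\tag{10}$$

Second, $T^*u(x)=\langle u,\ p(\cdot|x)/p(\cdot)-1\rangle$. By Cauchy–Schwarz,
$$|T^*u(x)|^2\le\|u\|^2\,\chi^2(P_{Y|x}\|P_Y).\tag{11}$$

Third, for $\beta>1$ the function $z\mapsto W_z(\beta)$ is strictly increasing on $(0,\infty)$. It is the slope of the chord from $0$ to $z$ of the strictly convex function $(1+z)^\beta$.

## B Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For $g\ge0$, with the convention $0^0=1$, define
$$G_g(x)=\prod_yg(y)^{\beta p(y|x)},\qquad\Psi_\beta(g)=\mathbb E\,G_g(X).$$
By dominated convergence, $\Psi_\beta(g)$ is jointly continuous in $\beta>0$ and $g$. Let $M$ be its maximum over the compact set $\{g\ge0:\mathbb Eg=1\}$. Since $\Psi_\beta$ is homogeneous of degree $\beta$,
$$\Psi_\beta(u)\le M(\mathbb Eu)^\beta\quad\text{for all }u\ge0.\tag{12}$$

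Let $D(Q_X\|P_X)<\infty$ and $g_Q=Q_Y/P_Y$. Jensen's inequality gives
$$\log\Psi_\beta(g_Q)\ge\mathbb E_Q\Big[\log G_{g_Q}-\log\frac{dQ_X}{dP_X}\Big]=\beta D(Q_Y\|P_Y)-D(Q_X\|P_X).\tag{13}$$
By (2), learnability makes the right side positive for some $Q$. Thus $M>1$.

Let $g$ attain the maximum. It is not constant, because $\Psi_\beta(1)=1$. Put $f=G_g/M$ and $Q_X=fP_X$. The function $f$ is bounded and has mean one. If $g(y)=0$, then $f(x)p(y|x)=0$ for all $x$, so $Q_Y(y)=0$. Therefore
$$D(Q_X\|P_X)=\beta\,\mathbb E_{Q_Y}\log g-\log M,$$
with all terms finite. Substituting into (13),
$$\log M\ge\log\Psi_\beta(g_Q)\ge\log M+\beta D(Q_Y\|gP_Y).$$
Hence $Q_Y=gP_Y$, which says that $g=\mathbb E[f|Y]$.

Finally, $G_g^2=G_{g^2}$. Applying (12) to $u=g^2$ gives
$$\mathbb Ef^2=\frac{\Psi_\beta(g^2)}{M^2}\le\frac{(\mathbb Eg^2)^\beta}{M}.\qquad\blacksquare$$

*Proof of Theorem 1.* Take $f$ and $g$ from Lemma 1, and let $z=\operatorname{Var}g>0$. Since $g-1=Tf$ and $M>1$,
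$$\beta_2z\le\operatorname{Var}f<(1+z)^\beta-1 .\tag{14}$$
The distribution $gP_Y$ is a mixture of the distributions $P_{Y|x}$. Convexity of $\chi^2$ gives $z=\chi^2(gP_Y\|P_Y)\le\kappa$. Learnability implies $\beta>1$, so
$$\beta_2<W_z(\beta)\le W_\kappa(\beta).$$
Letting $\beta\downarrow\beta_0$ gives (5). $\blacksquare$

## C Proof of Theorem 2

**The two-point dataset.** Fix a label distribution, a class $j$ of probability $p<1$, and $0<\delta\le\min\{p,1/2\}$. Put $\kappa=1/p-1$. Let $X\in\{0,1\}$ with $\Pr[X=1]=\delta$, and set
$$p(y|1)=1_{y=j},\qquad p(y|0)=\frac{p(y)-\delta1_{y=j}}{1-\delta}.$$
This has the prescribed label distribution. The $\chi^2$-divergences of the two conditional distributions from $P_Y$ are $\kappa$ and $\kappa\delta^2/(1-\delta)^2\le\kappa$.

Every function of $X$ is affine in $1_{X=1}$, and $\{1\}$ is a pivot set. Hence
$$\beta_2=\beta_{\rm set}=\beta_{\rm piv}=\frac{1/\delta-1}{\kappa}.$$
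Taking the point mass at $1$ in (2) gives $\beta_0\le\log(1/\delta)/\log(1/p)$. This ratio equals $\Lambda_\kappa(\beta_2)$, so Theorem 1 gives
$$\beta_0=\frac{\log(1/\delta)}{\log(1/p)}=\Lambda_\kappa(\beta_2).\tag{15}$$

*Proof of (a).* Take $p=p_*$ and $\delta=1/(1+\kappa_*B)$. Then $\delta\le p_*\le1/2$, and (15) applies.

*Proof of (b).* Suppose that the stated class $j$ exists. In (2), condition $P_X$ on $\{x:p(j|x)=1\}$. This gives $\beta_0\le\Lambda_{\kappa_*}(\beta_2)$, so equality holds in (6).

Conversely, suppose that $\beta_2=W_{\kappa_*}(\beta_0)>1$. Then $\beta_0>1$. Take a sequence $b_n\downarrow\beta_0$, and let $g_n$ be the maximizers from Lemma 1 at $\beta=b_n$. After passing to a subsequence, $g_n\to g$.

Let $z_n=\operatorname{Var}g_n\le\kappa_*$. By (14), $W_{z_n}(b_n)>W_{\kappa_*}(\beta_0)$. If $z_n\le z'<\kappa_*$ infinitely often, we would obtain $W_{z'}(\beta_0)\ge W_{\kappa_*}(\beta_0)$, contradicting strict monotonicity. Hence $z_n\to\kappa_*$, and $\mathbb Eg^2=1/p_*$.

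Since $\mathbb Eg=1$ and $g\le1/p_*$, this forces $g=1_j/p_*$ for a class $j$ with $p(j)=p_*$. By continuity,
$$1\le\Psi_{\beta_0}(g)=p_*^{-\beta_0}\Pr[p(j|X)=1].$$
As $p_*^{-\beta_0}=1+\kappa_*\beta_2$, the claim follows. $\blacksquare$

## D Proof of Theorem 3

**Step 1: from pivot sets to bounded functions.** Fix a class $j$. Let $u=1_j/p(j)-1$ and $v=T^*u=p(j|x)/p(j)-1$. Then $\|u\|^2\le\kappa_*$. We claim that every function $\varphi(x)\in[0,1]$ of mean $d$ satisfies
$$|\mathbb E[\varphi v]|\le\sqrt{\kappa_*\,d(1-d)/\beta_{\rm piv}} .\tag{16}$$

For the indicator of a pivot set, this follows from $\mathbb E[1_\Omega v]=\langle T1_\Omega,u\rangle$ and (10). It is trivial for sets of probability $0$ or $1$.

Among all $\varphi$ of mean $d$, the Neyman–Pearson lemma shows that $\mathbb E[\varphi v]$ is maximized by a convex combination of $1_{v>s}$ and $1_{v\ge s}$ for some $s$. Both are indicators of pivot sets, and $\sqrt{d(1-d)}$ is concave. This proves the upper bound in (16). The same argument applied to $-v$ proves the lower bound.

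**Step 2: applying Lemma 1.** Take $f$, $g$ and $M$ from Lemma 1. Let $t=\max_y|g(y)-1|$, and choose $j$ to attain this maximum. Since $0\le g\le1/p_*$ and $\kappa_*\ge1$, we have $0<t\le\kappa_*$. Put
$$a=(1+t)^\beta,\qquad b=\max\{1-t,0\}^\beta .$$
By (4), $b\le Mf\le a$. Apply (16) to $\varphi=(Mf-b)/(a-b)$, whose mean is $(M-b)/(a-b)$. Since $\mathbb Ev=0$ and $\mathbb E[fv]=g(j)-1$, we get
$$t^2\le\frac{\kappa_*}{\beta_{\rm piv}}\Big(\frac aM-1\Big)\Big(1-\frac bM\Big).$$

The function $w\mapsto(aw-1)(1-bw)$ has derivative $a+b-2abw$. This is positive on $[0,1]$, because $ab\le1$ and $a\ne b$ give $a+b>2\sqrt{ab}\ge2ab$. As $M>1$, we conclude that
$$\beta_{\rm piv}<\kappa_*H(t),\qquad H(t)=\frac{\big((1+t)^\beta-1\big)\big(1-\max\{1-t,0\}^\beta\big)}{t^2}.$$
Since $\kappa_*\ge1$, we have $\kappa_*H(\kappa_*)=W_{\kappa_*}(\beta)$. It remains to prove that $H(t)\le H(\kappa_*)$ on $(0,\kappa_*]$.

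For $t>1$, the derivative $H'(t)$ has the sign of
$$N(t)=\beta t(1+t)^{\beta-1}-2(1+t)^\beta+2 .$$

**Step 3: the case $\kappa_*^{\beta-2}\ge\beta2^\beta$.** This hypothesis forces $\beta>2$. We have $N(0)=0$ and
$$N'(t)=\beta(1+t)^{\beta-2}\big((\beta-2)t-1\big).$$
So on $(0,\infty)$ the function $N$ changes sign only from negative to positive. The maximum of $H$ on $[1,\kappa_*]$ is therefore at an endpoint.

For $0<t\le1$, convexity gives $(1+t)^\beta-1\le(2^\beta-1)t$ and $1-(1-t)^\beta\le\beta t$. Hence
$$H(t)\le\beta2^\beta\le\kappa_*^{\beta-2}\le H(\kappa_*),$$
where the last step uses $(1+\kappa_*)^\beta-1\ge\kappa_*^\beta$. This also covers the endpoint $t=1$.

**Step 4: the case $\beta\ge5$.** We show that $H$ is nondecreasing. For $t\ge1$ we have $\beta t\ge2(1+t)$, so $N(t)>0$.

For $t\le1$, put $\phi(t)=(1+t)^\beta+(1-t)^\beta$ and $r=t^2$. Then $H(t)=S(r)/r$, where
$$S(r)=\phi(\sqrt r)-1-(1-r)^\beta,\qquad S(0)=0 .$$
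It suffices to show that $S$ is convex on $[0,1]$.

Since $\beta-4\ge1$, we have $(1+t)^{\beta-4}+(1-t)^{\beta-4}\ge2$. Thus
$$\phi''''(t)\ge c:=2\beta(\beta-1)(\beta-2)(\beta-3).$$
Because $\phi'''(0)=0$, it follows that $\phi'''(t)\ge ct$. The function $t\phi''-\phi'$ vanishes at $0$ and has derivative $t\phi'''$, so it is at least $ct^3/3$. Therefore
$$\frac{d^2}{dr^2}\phi(\sqrt r)=\frac{t\phi''(t)-\phi'(t)}{4t^3}\ge\frac c{12}\ge\beta(\beta-1)\ge\frac{d^2}{dr^2}(1-r)^\beta .$$
So $S$ is convex. $\blacksquare$

## E Proof of Theorem 4

Let $j$ be a class of probability $p_*$, let $e_j$ be the point mass at $j$, and put $\delta=p_*^\beta<p_*$. Define
$$\tau_*=\frac{1-2\delta}{2(1-\delta)}>0,\qquad\text{so that}\qquad1-\tau_*=\frac1{2(1-\delta)}.$$
The hypothesis on $\beta$ says that $\beta(1-\tau_*)(1-p_*)<1$. Fix $\tau\in(0,\tau_*)$ with
$$\beta(1-\tau)(1-p_*)<1.\tag{17}$$

Take inputs $1,2,3$ with probabilities $\delta$, $\varepsilon$ and $1-\delta-\varepsilon$. Set $P_{Y|x}=P_Y+\theta_x(e_j-P_Y)$, where
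$$\theta_1=1,\qquad\theta_2=\tau,\qquad\theta_3=-\frac{\delta+\varepsilon\tau}{1-\delta-\varepsilon}.$$
Since $\mathbb E\theta_X=0$, the label distribution is $P_Y$. Since $\delta<p_*$, we have $\theta_3>-1/\kappa_*$ for small $\varepsilon$, so all three conditional distributions are valid.

**The conspicuous subset.** For this dataset,
$$\frac1{\beta(\Omega)}=\frac{\kappa_*\,(\mathbb E[\theta_X1_\Omega])^2}{p(\Omega)(1-p(\Omega))},$$
which is unchanged when $\Omega$ is replaced by its complement. There are three sets to check.

- The set $\{1\}$ gives $\kappa_*\delta/(1-\delta)=1/W_{\kappa_*}(\beta)$.
- The set $\{2\}$ gives $O(\varepsilon)$.
- The set $\{1,2\}$ gives $\kappa_*(\delta+\varepsilon\tau)^2/\big((\delta+\varepsilon)(1-\delta-\varepsilon)\big)$. At $\var\!\!\!\!\phantom{.}$ $\varepsilon=0$ this equals the value for $\{1\}$, and its logarithmic derivative there is $2(\tau-\tau_*)/\delta<0$.

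Hence $\beta_{\rm set}=W_{\kappa_*}(\beta)$ for all small $\varepsilon>0$. Fix such an $\varepsilon$.

**Learnability.** Let $Q_X=(1-m,m,0)$ with $m\downarrow0$. The mass that $Q_Y$ puts outside class $j$ is $m(1-\tau)(1-p_*)$, spread in proportion to $P_Y$. Therefore
$$D(Q_X\|P_X)=\log\frac1\delta-m\log\frac1m+O(m),$$
$$D(Q_Y\|P_Y)=\log\frac1{p_*}-(1-\tau)(1-p_*)\,m\log\frac1m+O(m).$$
Since $\delta=p_*^\beta$, inequality (17) gives $D(Q_X\|P_X)<\beta D(Q_Y\|P_Y)$ for small $m$. By (2), the dataset is $\mathrm{IB}_\beta$-learnable.

Finally, $2(1-p_*^\beta)/(1-p_*)>2$ for $\beta>1$, so the hypothesis holds throughout $(1,2]$. $\blacksquare$

## F Proof of Theorem 5

Write $p=p_*$. For $B\ge1$, put $\lambda(B)=\big(2+\log(B/p)\big)/B$.

**Lemma 2.** *Let $\|u\|\le1$ and $v=T^*u$. If every non-trivial set $\Omega_s=\{v>s\}$ has $\beta(\Omega_s)\ge B$, then $\|TT^*u\|\le\lambda(B)$.*

*Proof.* Let $d_s=\Pr[v>s]$ for $s>0$, and $d_s=\Pr[v\le s]$ for $s<0$. Since $\mathbb Ev=0$, equation (10) gives
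$$|s|\,d_s\le\mathbb E[v1_{\Omega_s}]=\langle u,T1_{\Omega_s}\rangle\le\|T1_{\Omega_s}\|\le\sqrt{d_s/B}.$$
Thus $d_s\le1/(Bs^2)$, and
$$\|T1_{\Omega_s}\|\le\min\{B^{-1/2},\,1/(B|s|)\}.$$

By (11), $|v|\le R:=p^{-1/2}$. Since $T$ annihilates constants, $Tv=\int_{-R}^RT1_{\Omega_s}\,ds$. Integrating the bound gives
$$\|Tv\|\le\frac2B\big(1+\log(R\sqrt B)\big)=\lambda(B).\qquad\blacksquare$$

We also use the following implication:
$$1/\lambda(B)\le K\le8/p\quad\Longrightarrow\quad B\le16K\log(1/p).\tag{18}$$
To see it, use $2+\log x\le2\sqrt x$ to obtain $B\le4K^2/p\le256/p^3$. Then $2+\log(B/p)\le8+4\log(1/p)\le16\log(1/p)$, since $p\le1/2$.

**The conspicuous subset.** Lemma 2 applies to every unit vector $u$ with $B=\beta_{\rm set}$. Hence $1/\beta_2=\|TT^*\|\le\lambda(\beta_{\rm set})$. By Theorem 1 and $\kappa_*\ge1/(2p)$,
$$1/\lambda(\beta_{\rm set})\le\beta_2<2p^{1-\beta}.$$
Now (18) gives the first bound.

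**Pivot sets.** Let $\lambda=\lambda(\beta_{\rm piv})$. For $u=1_j/\sqrt{p(j)}$, the sets $\Omega_s$ are pivot sets. Lemma 2 gives $\|TT^*1_j\|\le\lambda\sqrt{p(j)}$. For an arbitrary $u$, the triangle inequality then gives
$$\|TT^*u\|\le\lambda\sum_j|u(j)|\sqrt{p(j)}\le\lambda p^{-1/2}\,\mathbb E|u| .$$

Take $u=g-1=Tf$ from Lemma 1, and let $z=\|u\|^2$. Then $0<z\le1/p$ and $\mathbb E|u|\le\min\{\sqrt z,2\}$. Using (14),
$$z^2=\langle T^*u,f-1\rangle^2\le\langle u,TT^*u\rangle\operatorname{Var}f\le\lambda p^{-1/2}\sqrt z\,\min\{\sqrt z,2\}\,\big((1+z)^\beta-1\big).$$

If $z\le1$, then $(1+z)^\beta-1\le3z$, so $1/\lambda\le3p^{-1/2}$. If $z>1$, then $(1+z)^\beta\le4z^\beta$, so $1/\lambda\le8p^{-1/2}z^{\beta-3/2}$. In both cases
$$1/\lambda\le8\max\{p^{-1/2},p^{1-\beta}\},$$
and (18) gives the second bound. $\blacksquare$

## G Proof of Theorem 6

Let $k$ be prime, and take two disjoint projective planes of order $k$. The classes are the points and the examples are the lines, so there are $C=2(k^2+k+1)\le4k^2$ of each.

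Number the lines $1,\dots,C$, alternating between the planes, and let $s_i=(-1)^i$ be the sign of the plane containing line $i$. Let $\sigma_j$ be the sign of the plane containing point $j$. Put $K(j|i)=1/(k+1)$ if $j$ lies on line $i$, and $K(j|i)=0$ otherwise. Let $X$ be uniform and
$$p_\varepsilon(j|i)=(1-\varepsilon)K(j|i)+\varepsilon\,\frac{1+\sigma_jw_i}{C},\qquad w_i=\frac{2i-C-1}{C}.$$
Since $\sum_j\sigma_j=\sum_iw_i=0$ and $|w_i|<1$, this is a valid dataset with balanced classes.

**The pivot sets.** Let $\varepsilon>0$ be small. Sorting by class $j$ produces no ties. The $k+1$ lines through $j$ come first, and the other lines follow in increasing or decreasing index order.

Each pivot set therefore differs from an interval of indices in at most $k+1$ elements. The signs $s_i$ alternate, so every pivot set satisfies
$$|\Delta(\Omega)|\le k+2,\qquad\text{where }\Delta(\Omega)=\sum_{i\in\Omega}s_i .\tag{19}$$

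**Their values at $\varepsilon=0$.** The incidence matrix $A$ of one plane satisfies $AA^{\mathsf T}=kI+J$, where $J$ is the all-ones matrix. Hence $T^*T$ has eigenvalue $0$ on the constants, eigenvalue $1$ on $s$, and eigenvalue $k/(k+1)^2$ on the orthogonal complement of both. By (10),
$$\frac1{\beta(\Omega)}\le\frac{\Delta(\Omega)^2}{|\Omega|(C-|\Omega|)}+\frac k{(k+1)^2}.$$
We always have $|\Delta(\Omega)|\le\min\{|\Omega|,C-|\Omega|\}$, and the larger of these two sizes is at least $C/2$. So for every non-trivial set satisfying (19), the first term is at most $2(k+2)/C\le2/k$. This gives $\beta(\Omega)>k/3$.

In contrast, the set of all lines of one plane has $\beta(\Omega)=1$.

**Small positive $\varepsilon$.** There are finitely many sets $\Omega$, and $1/\beta(\Omega)$ is continuous in $\varepsilon$ for each of them. For small $\varepsilon>0$ we therefore have $\beta_{\rm piv}\ge k/3\ge\sqrt C/6$ and $\beta_0\le\beta_{\rm set}\le1+\gamma$. $\blacksquare$

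## H Proof of Corollary 1.2 and Corollary 1.3

*Proof of Corollary 1.2.* For every $x$, the inequality $\beta(\{x\})\ge\beta_2$ gives
$$\chi^2(P_{Y|x}\|P_Y)\le\kappa:=(1/q-1)\rho^2 .$$
With this choice, $1+\kappa\beta_2=1/q$, so (5) becomes (9).

For equality, take the two-point dataset of Appendix C with two labels, $\delta=q$ and $p=1/(1+\kappa)\ge q$. Identify the input $1$ with a least likely value of $X$. Give every other value the conditional distribution of the input $0$. The maximum correlation is $\rho$, and the point mass at the chosen value attains (9). $\blacksquare$

*Proof of Corollary 1.3.* Let $\kappa=(C-1)/\beta_{\rm cc}$. By (11), $\rho^2\le\kappa$, so $\kappa\beta_2\ge1$. Theorem 1 gives $\beta_0\ge\log2/\log(1+\kappa)$.

For $\kappa\le1$ and even $C$, take the two-point dataset with $\delta=1/2$ and $p=1/(1+\kappa)$. Give each of its two conditional distributions to half of the true classes. Both have $\chi^2$-divergence $\kappa$ from $P_Y$, and (15) gives equality.

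Finally,
$$\frac{\beta_{\rm cc}}{\beta_0}\le\frac{(C-1)\log(1+\kappa)}{\kappa\log2}<\frac{C-1}{\log2},$$
and the examples just constructed approach the right side as $\kappa\to0$. $\blacksquare$
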